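\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[cm]{fullpage}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{ppt}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}

\title{A sharp controllability criterion for one-dimensional parabolic equations\\ with a concave gradient dependent flux}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider the equation $\partial_ty-\mathrm{div}(F(|\nabla y|)\nabla y)=\chi_\omega\varphi$ with Dirichlet conditions, where the flux $sF(s)$ is concave and increases from $0$ to $\infty$, and the control region $\omega$ is not dense. In one space dimension we prove that it is globally approximately controllable in arbitrarily small time if and only if $\int^\infty F(s)\,ds/s=\infty$. The condition is necessary in every dimension. For the parabolic $p$-Laplacian on an interval, with $1<p<2$, we determine by how much a control can shorten the stopping time. For a fixed datum in $H^1_0$ which is not supported in $\overline\omega$, the minimal null control time is of exact order $2-p$ as $p\to2$, whereas the free stopping time is of order $1/(2-p)$. The proof combines a fixed point among bang-bang controls with a count of nodal domains.
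\end{abstract}

\section{Introduction}

This paper deals with the global controllability of the quasilinear equation
\begin{equation}\label{eq:0}
\left\{\begin{array}{ll}
\partial_ty-\mathrm{div}\left(F(|\nabla y|)\nabla y\right)=\chi_\omega\varphi&\text{ in }Q_T=(0,T)\times\Omega\\
y=0&\text{ on }(0,T)\times\partial\Omega\\
y(0)=y^0&\text{ in }\Omega.
\end{array}\right.
\end{equation}
Here $\Omega\subset\R^N$ is a smooth bounded domain and $\omega$ is an open subset with $\Omega\setminus\overline\omega\ne\emptyset$. The function $\chi_\omega\in C^\infty(\overline\Omega)$ vanishes outside $\omega$ and equals $1$ on some nonempty open set. We write $q_T=(0,T)\times\omega$, and $\|\cdot\|$ is the norm of $L^2(\Omega)$. Our assumptions bear on the flux $A(s)=sF(s)$:
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $A$ extends to a continuous increasing bijection of $[0,\infty)$;
\item\label{A2} $A$ is concave on $[0,\infty)$.
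\end{enumerate}
The diffusivity $F$ is then nonincreasing. It may be singular at the origin and may tend to zero at infinity. We extend $A$ to an odd function and set $B=A^{-1}$.

Let $\Phi(s)=\int_0^sA$. Solutions of \eqref{eq:0} are the strong solutions of the $L^2$ gradient flow of the convex functional $\int_\Omega\Phi(|\nabla v|)$, defined on $W^{1,1}_0(\Omega)\cap L^2(\Omega)$. They exist and are unique for $y^0\in L^2(\Omega)$ and $\varphi\in L^2(Q_T)$, they depend continuously on these data, and for a fixed control the flow is a contraction \cite[Chapter III]{Brezis}. Since $\Phi(2s)\le4\Phi(s)$, the domain of the functional is a vector space, and all its elements are admissible test functions.

Cîndea and Lacour \cite{CL} studied the global null controllability of \eqref{eq:0}. They pointed out that, when free solutions stop in finite time, an approximate null control followed by a short free evolution is an exact null control. Their leading example is the parabolic $p$-Laplacian
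\begin{equation}\label{eq:p}
\partial_ty-\mathrm{div}\left(|\nabla y|^{p-2}\nabla y\right)=\chi_\omega\varphi,\qquad1<p<2.
\end{equation}
Its solutions stop because $F$ is large for small gradients. But $F$ is also small for large gradients, which hinders the transmission of large controls. This leads to the two questions treated here. \emph{How much earlier than its stopping time can a control bring the solution to rest? How fast may $F$ decay before controllability in small time is lost?}

Local null controllability is known for smooth nondegenerate coefficients \cite{LiuZhang,FLTM,KLZ}. For the filtration equation $\partial_tv-\Delta A(v)=\chi_\omega\varphi$, which governs $\partial_xy$ away from the control when $N=1$, Díaz and Ramos \cite{DR} obtained the global results closest to ours. They disproved approximate controllability when $A$ is a sublinear power, and proved it, in a negative Sobolev space, when $A$ is essentially linear at infinity. Apart from the statements of \cite{CL} discussed below, we know of no small-time global result for a diffusivity which tends to zero at infinity. For semilinear equations, the analogous search for a critical logarithmic growth goes back to \cite{FZ} and has advanced recently in \cite{SL1,SL2}. In our case the nonlinearity lies in the principal part.

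Both answers are expressed through the function
\[
\Psi(a)=\int_a^\infty\frac{F(s)}s\,ds\qquad(a>0).
\]
We begin with an obstruction, valid in every dimension. It belongs to the family of local bounds for fast diffusion \cite{HP,DiB} used in \cite{DR}; what matters here is its dependence on $F$.

\begin{thm}\label{thm:obs}
Let $N\ge1$. Assume \ref{A1}--\ref{A2} and $\Psi(1)<\infty$. Let $y^0\in L^2(\Omega)$ satisfy $y^0\ge\mu>0$ on a ball of radius $\rho$ contained in $\Omega\setminus\omega$. Then, for every $\varphi\in L^2(Q_T)$, the solution of \eqref{eq:0} satisfies $y(t)\ge\mu/2$ on the concentric ball of radius $\rho/4$ as long as
\[
t\le\frac{\rho^2}{32N\,\Psi(2\mu/\rho)}.
\]
\end{thm}

In particular, \eqref{eq:p} is not approximately null controllable in arbitrarily small time. Thus Corollary~1.2 of \cite{CL}, and its Corollary~1.1 for $p<2$, cannot hold as stated when $\omega$ is not dense. The argument given there passes to the limit in regularized equations, whose controls depend on the regularization.

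Our main result says that, on an interval, there is no other obstruction.

\begin{thm}\label{thm:main}
Let $\Omega=(0,1)$ and assume \ref{A1}--\ref{A2}. The following assertions are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\displaystyle\int_1^\infty F(s)\,\frac{ds}s=\infty$.
\item For all $T>0$, $\varepsilon>0$ and $y^0,y^1\in L^2(\Omega)$, there is $\varphi\in C_c^\infty(q_T)$ such that $\|y(T)-y^1\|\le\varepsilon$.
\item There is $T>0$ such that, for all $\varepsilon>0$ and $y^0\in L^2(\Omega)$, some $\varphi\in L^2(Q_T)$ gives $\|y(T)\|\le\varepsilon$.
\end{enumerate}
\end{thm}

For instance, $F(s)=(\log(e^{1+\alpha}+s))^{-\alpha}$ satisfies \ref{A1}--\ref{A2} for every $\alpha>0$. The corresponding equation is approximately controllable exactly when $\alpha\le1$. The stopping argument of \cite{CL} gives an exact version of the criterion.

\begin{coro}\label{coro:exact}
Let $\Omega=(0,1)$. Assume \ref{A1}--\ref{A2} and $\int_0^1ds/A(s)<\infty$. Then every $y^0\in L^2(\Omega)$ can be steered exactly to zero in every time $T>0$ if and only if $\Psi(1)=\infty$.
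\end{coro}

The proof of Theorem~\ref{thm:main} is quantitative, and it also applies when $\Psi$ is finite but large. For \eqref{eq:p}, let $T_s(p,y^0)$ be the stopping time of the free solution. Let $T_*(p,y^0)$ be the infimum of the times $T$ for which some $\varphi\in L^2(Q_T)$ gives $y(T)=0$.

\begin{thm}\label{thm:p}
Let $\Omega=(0,1)$. There is an absolute constant $C$ such that, for all $p\in(1,2)$ and $y^0\in L^2(\Omega)$,
\begin{equation}\label{eq:upper}
T_*(p,y^0)\le C\,(2-p)\,\|y^0\|^{2-p}.
\end{equation}
If $y^0\ge\mu>0$ on an interval of length $2\rho$ contained in $\Omega\setminus\omega$, then
\begin{equation}\label{eq:lower}
T_*(p,y^0)\ge\tfrac1{32}\,(2-p)\,\rho^p\mu^{2-p}.
\end{equation}
For a fixed $y^0\in H_0^1(\Omega)$ which is not supported in $\overline\omega$, the quantities $T_*(p,y^0)/(2-p)$ and $(2-p)T_s(p,y^0)$ stay between two positive constants as $p\to2$.
\end{thm}

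A localized control therefore shortens the stopping time by a factor of order $(2-p)^2$, and by no more.

The positive results are proved by contradiction, for a control acting on the flux at one endpoint. If the target cannot be approached, Schauder's theorem provides a bang-bang control whose successive signs are opposite to those of the final error. The maximum principle then keeps the slope bounded at the uncontrolled endpoint. Moreover, the nodal domains which last until the final time need room, so they are few. Finally, in the presence of few nodal domains, large values propagate much as they do for positive solutions. When $\Psi$ is large enough they reach the uncontrolled endpoint, which is impossible.

Several ingredients are classical: the tracing of nodal domains backwards in time \cite{Matano,Angenent}, the topological use of controls with finitely many switches \cite{HR}, the comparison with a more oscillating function as in de la Vallée Poussin's theorem, and the weighted energy method of Gaffney and Davies \cite{Davies}. Solutions whose order alternates from one subinterval to the next also appear in the recent work \cite{Cubic} on the cubic heat equation.

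Section~\ref{sec:reg} contains the main argument, for a smooth uniformly parabolic equation and with constants independent of the regularization. Section~\ref{sec:quasi} proves Theorems~\ref{thm:obs} and~\ref{thm:main} and Corollary~\ref{coro:exact}. Section~\ref{sec:p} treats the $p$-Laplacian.

\section{Approximate controllability of the regularized equation}\label{sec:reg}

We call a flux $A$ \emph{regular} if it is smooth and odd, concave on $[0,\infty)$, and $A'$ lies between two positive constants. In this section $A$ is regular and $C$ denotes absolute constants. We consider
\begin{equation}\label{eq:N}
\left\{\begin{array}{ll}
y_t=(A(y_x))_x&\text{ in }(0,1)\times(0,1)\\
y(t,0)=0,\quad A(y_x(t,1))=u(t)&\text{ for }t\in(0,1)\\
y(0)=y^0,
\end{array}\right.
\end{equation}
where $y^0$ is Lipschitz, $y^0(0)=0$, and $u$ is bounded. We use the following standard facts \cite{LSU,Brezis}. There is a unique weak solution, and it depends continuously on $u\in L^2(0,1)$ in the norm of $C([0,1];L^2)$. The maximum principle for $A(y_x)$ gives
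\begin{equation}\label{eq:lip}
|A(y_x)|\le\max\left(\|A(y^0_x)\|_\infty,\|u\|_\infty\right).
\end{equation}
The solution is continuous on the closed square, and smooth for $t>0$, $x<1$. If $u$ is a step function, then $y\in H^1((0,1)^2)$.

The diffusivity at the flux level $e^R$ is the nonincreasing function
\begin{equation}\label{eq:D}
D(R)=\frac{e^R}{B(e^R)}.
\end{equation}

\begin{ppt}\label{ppt:main}
There are absolute constants $K_*,R_*\ge1$ with the following property. Let $A$ be regular, and let $R_0\ge R_*$ and $M>e^{R_0}$ satisfy
\begin{equation}\label{eq:hyp}
R_0D(R_0)<1,\qquad\int_{R_0}^{\log M}D(R)\,dR>K_*.
\end{equation}
Let $y^0,y^1$ be $e^{R_0}$-Lipschitz and vanish at $0$. Let $Z$ solve \eqref{eq:N} with datum $y^1$ and control $0$. Then there is a control with $|u|\le M$ such that $\|y(1)-Z(1)\|_\infty\le e^{-R_0}$.
\end{ppt}

\subsection{Oscillating travelling waves}

If $f'=B(f)$ and $f(0)=1$, then $f(x+t)$ is a positive solution of $y_t=(A(y_x))_x$, with flux $A(f')=f$. We first construct solutions of almost the same size which change sign many times. We assume that $B$ is nearly linear on a long range:
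\begin{equation}\label{eq:near}
\frac q{1+\delta}\le B(q)\le q\qquad\text{for }e^{-50L}\le q\le e^{50L}.
\end{equation}
In that case
\begin{equation}\label{eq:f}
e^{z-\delta|z|}\le f(z)\le e^{z+\delta|z|}\qquad\text{for }|z|\le41L.
\end{equation}

\begin{lem}\label{lem:wave}
There are absolute constants $\delta\in(0,10^{-5})$, $\theta>0$ and $L_0$ such that, if $L\ge L_0$ and \eqref{eq:near} holds, then $Y_t=(A(Y_x))_x$ has a smooth solution in $\{x+t\le41L\}$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $|Y|\le f(x+t)$ and $|A(Y_x)|\le f(x+t)$.
\item There are $I\ge\theta L$ points $\xi_1<\dots<\xi_I$ in $[-L/8,L/8]$ at which $Y(0,\cdot)$ has alternating signs and $|Y(0,\xi_i)|\ge e^{\xi_i-L/1000}$.
\end{enumerate}
\end{lem}

\begin{proof}
For $\lambda>0$ and odd $l\ge1$, put
\[
\zeta_l^\pm=\tfrac12\left(1\pm\sqrt{1+4il\lambda}\right),\qquad\beta_l=\re\zeta_l^+.
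\]
Then $1<\beta_1<\beta_3<\cdots$ and $\re\zeta_l^-=1-\beta_l$. Fix $\lambda$ so small that $\beta_1\le1+10^{-6}$. The numbers $|\zeta_l^\pm|$, $|\re\zeta_l^\pm|$ and $|\zeta_l^+-\zeta_l^-|$ are all comparable to $\sqrt l$.

\emph{Construction.} In the variables $(t,z)$ with $z=x+t$, the flux of a solution satisfies
\[
B(q)_t+B(q)_z=q_{zz},
\]
and $\pm f(z)$ solve this equation. Let $z_+=41L$. On $(-k,z_+)$ impose $q(t,-k)=0$ and $q(t,z_+)=f(z_+)\cos\lambda t$. By comparison, the continuous compact map $q(0)\mapsto-q(\pi/\lambda)$ preserves the closed convex subset $\{|q|\le f\}$ of $L^2(-k,z_+)$. So it has a fixed point. Letting $k\to\infty$ and using parabolic regularity, we obtain a smooth solution on $\R\times(-\infty,z_+]$ with
\[
|q|\le f,\qquad q(t+\pi/\lambda,z)=-q(t,z),\qquad q(t,z_+)=f(z_+)\cos\lambda t.
\]
Set $V=\int_{-\infty}^zB(q)$, so that $|V|\le f$. The function $V_t+V_z-q_z$ does not depend on $z$, and it tends to zero in distributions as $z\to-\infty$. Hence it vanishes, and $Y(t,x)=V(t,x+t)$ is a solution satisfying (a).

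\emph{Comparison with a linear wave.} Let $g=B(q)-q$ and $\nu=e^{-50L}$. By \eqref{eq:near} and the convexity of $B$ on $[0,\infty)$, we have $|g|\le\delta|q|+\nu$. Denote by a subscript $l$ the Fourier coefficient of $e^{il\lambda t}$; only odd $l$ occur. From $V_z=q+g$ and $(q-V)_z=V_t$, the functions $a_l^\pm=q_l-V_l+\zeta_l^\pm V_l$ satisfy
\begin{equation}\label{eq:modes}
(a_l^\pm)'=\zeta_l^\pm(a_l^\pm+g_l),\qquad
V_l=\frac{a_l^+-a_l^-}{\zeta_l^+-\zeta_l^-},\qquad
q_l=\frac{\zeta_l^+a_l^+-\zeta_l^-a_l^-}{\zeta_l^+-\zeta_l^-}.
\end{equation}
Write $a=a_1^+$, $\zeta=\zeta_1^+$ and $2\gamma=\min(\beta_1-1,\beta_3-\beta_1)$. Given $z_0\le z_+$, define
\[
\varrho(z)=e^{\gamma(z-z_0)}\quad(z\le z_0),\qquad\varrho(z)=e^{-(\beta_1+\gamma)(z-z_0)}\quad(z\ge z_0).
\]
For $\alpha=\varrho a_l^\pm$ we have
\[
\left|\tfrac12(|\alpha|^2)'-\left(\re\zeta_l^\pm+\varrho'/\varrho\right)|\alpha|^2\right|\le C\sqrt l\,|\varrho g_l|\,|\alpha|.
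\]
For $a_l^-$, the coefficient of $|\alpha|^2$ is at most $-\sqrt l/C$. Integration over $(-\infty,z_+)$ gives
\begin{equation}\label{eq:minus}
\int|\varrho a_l^-|^2+l^{-1/2}|\varrho a_l^-|^2(z_+)\le C\int|\varrho g_l|^2.
\end{equation}
For $a_l^+$ with $l\ge3$, the coefficient is at least $\sqrt l/C$, and $q_l(z_+)=0$ gives $|a_l^+(z_+)|\le C|a_l^-(z_+)|$. Therefore $\int|\varrho a_l^+|^2\le C\int|\varrho g_l|^2$. The same bound, with $l=1$, holds for $a(z)-a(z_0)e^{\zeta(z-z_0)}$. Indeed, this function solves the same equation as $a$ and vanishes at $z_0$, and the coefficient equals $-\gamma$ to the right of $z_0$ and $\beta_1+\gamma$ to the left.

Let $\|v\|_\varrho$ be the $L^2$ norm of $\varrho v$ over one period in $t$ and over $z<z_+$. Put
\[
V^0=2\re\frac{a(z_0)e^{\zeta(z-z_0)+i\lambda t}}{\zeta_1^+-\zeta_1^-},\qquad q^0=V^0_z.
\]
Summing over $l$, we find $\|V-V^0\|_\varrho+\|q-q^0\|_\varrho\le C\|g\|_\varrho$. Also $\|g\|_\varrho\le\delta\|q\|_\varrho+C\nu$ and $\|q^0\|_\varrho\le C|a(z_0)|$. For small $\delta$, it follows that
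\begin{equation}\label{eq:close}
\|V-V^0\|_\varrho+\|q-q^0\|_\varrho+\|g\|_\varrho\le C\left(\delta|a(z_0)|+\nu\right).
\end{equation}

\emph{Size and oscillation.} Taking $z_0=z_+$ in \eqref{eq:modes}--\eqref{eq:close} and using $q_1(z_+)=f(z_+)/2$, we get $|a(z_+)|\ge f(z_+)/C$. Whenever $\delta|a(z_0)|\ge\nu$, the equation for $a$ and \eqref{eq:close} give
\[
|a(z)|\ge(1-C\delta)e^{\beta_1(z-z_0)}|a(z_0)|\qquad(z_0-1\le z\le z_0).
\]
We iterate from $z_+$, with $\delta$ small and then $L_0$ large. By \eqref{eq:f},
\[
|a(z)|\ge C^{-1}f(z_+)e^{-(\beta_1+C\delta)(z_+-z)}\ge e^{z-L/2000}\qquad(-L\le z\le z_+),
\]
and this bound maintains the condition $\delta|a|\ge\nu$ along the iteration.

Let $E\subset[-L/8,L/8]$ be an interval of length $2\pi/\operatorname{Im}\zeta$, with centre $z_0$. We have
\[
(V-V^0)_z=q-q^0+g,\qquad(V-V^0)_t=(q-q^0-V+V^0)_z.
\]
So \eqref{eq:close} bounds $V-V^0$ in $L^2_tH^1_z\cap H^1_tH^{-1}_z$ on a neighbourhood of $E$. Hence $\|(V-V^0)(0,\cdot)\|_{L^2(E)}\le C\delta|a(z_0)|$. Both the positive and the negative part of $V^0(0,\cdot)$ have norm at least $|a(z_0)|/C$ in $L^2(E)$. For small $\delta$, the function $V(0,\cdot)$ therefore takes on $E$ values of both signs with modulus at least $|a(z_0)|/C$. Choosing one point in each of a maximal family of disjoint intervals $E$ proves (b).
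\end{proof}

\subsection{A bang-bang control given by a fixed point}

The constants $\delta$ and $\theta$ are now fixed. At the end of the section we choose an absolute constant $K\ge1$ and set $K_*=K+1$. The constant $R_*$ is chosen last, large in terms of $\delta$, $\theta$, $L_0$ and $K$.

For the rest of the section, we suppose that the hypotheses of Proposition~\ref{ppt:main} hold and that its conclusion fails. We put $S=e^{R_0}$, $\eta=e^{-R_0}$ and $w=y-Z$. Since $D(R_0)\le1$, we have $A(S)\le S<M$. By \eqref{eq:lip}, $|Z_x|\le S$.

\begin{lem}\label{lem:fix}
There are $n\ge1$, alternating signs $\sigma_1,\dots,\sigma_n$, points $0<x_1<\dots<x_n<1$ and a control $u$ with the following properties. The control takes successively the values $-\sigma_1M,\dots,-\sigma_nM$ on $n$ intervals which partition $(0,1)$, and $\sigma_iw(1,x_i)>\eta$ for all $i$.
\end{lem}

\begin{proof}
Let $u\in L^2(0,1)$ with $|u|\le M$, and let $e=w(1,\cdot)$ be its final error. By assumption $\|e\|_\infty>\eta$. By \eqref{eq:lip}, the functions $e$ are uniformly Lipschitz, so $u\mapsto e$ is continuous into $C([0,1])$. Define
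\[
G(x)=\frac{\int_0^x(|e|-\eta)_+}{\int_0^1(|e|-\eta)_+},\qquad
\widehat u(G(x))=-M\sgn e(x)\quad\text{whenever }|e(x)|>\eta.
\]
The set $\{|e|>\eta\}$ splits into $n$ consecutive groups on which $e$ has alternating signs $\sigma_1,\dots,\sigma_n$, and $n$ is bounded independently of $u$. Thus $\widehat u$ is almost everywhere a step function with successive values $-\sigma_iM$. In particular, the range of $u\mapsto\widehat u$ is relatively compact in $L^2(0,1)$. For continuous $\phi$,
\[
\int_0^1\widehat u\,\phi\,dt=-M\int_0^1(\sgn e)\,\phi(G)\,G'\,dx,
\]
and the right-hand side depends continuously on $e$. So the map is continuous, and Schauder's theorem gives $u=\widehat u$.
\end{proof}

From now on $u$ is this control and $y$ is its solution. An \emph{inlet of sign $\sigma$} is a point $(t,1)$ such that $t$ is interior to an interval on which $u=\sigma M$. Time is drawn upwards, and components are taken in the relative topology.

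\begin{lem}\label{lem:max}
Let $\mathcal R=[t_1,t_2]\times[0,1]$ and $\sigma=\pm1$. Let $b\in H^1\cap C(\mathcal R)$ satisfy $b_t\ge(A(b_x))_x$, $|A(b_x)|\le M$ and $b(t,0)\ge0$. Then each component of $\{\sigma y>b\}$ in $\mathcal R$ contains a point of the bottom side or an inlet of sign $\sigma$.
\end{lem}

\begin{proof}
Suppose that a component $\cO$ contains neither. The function $W=(\sigma y-b)\mathbf1_\cO$ is in $H^1$ and vanishes on the bottom and left sides. Testing with $W$ and using the monotonicity of $A$, we get
\[
\frac12\frac d{dt}\int_0^1W^2\le(\sigma u(t)+M)\,W(t,1)=0\quad\text{for almost every }t.
\]
Hence $W=0$, which is absurd.
\end{proof}

Components are path connected, so the lemma provides paths, whose ends can be taken away from the corners. We shall often use that two paths in a convex polygon must meet if their endpoints are interlaced on its boundary. Order the bottom side of a rectangle from left to right, and continue this order upwards along the right side. We then have the following \emph{ordering principle}. If paths start from the top side, listed from left to right, if they end on the bottom or right side, and if consecutive paths are disjoint, then their ends are in increasing order.

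\begin{lem}\label{lem:flux}
We have $|y_x(t,0)|\le S$ for $0<t<1$.
\end{lem}

\begin{proof}
Suppose that $\sigma y_x(t_0,0)>S$. Apply Lemma~\ref{lem:max} on $[0,t_0]\times[0,1]$ with $b=Sx$, and recall that $|y^0|\le Sx$ and $|Z|\le Sx$. We obtain a path $\Gamma$ from $(t_0,0)$ to an inlet of sign $\sigma$, on which $\sigma w>0$ except at the first point.

Now apply the lemma in the whole square with $b=\sigma_iZ$. Each $(1,x_i)$ is joined within $\{\sigma_iw>0\}$ to the bottom or to an inlet of sign $\sigma_i$. If the first path reaches the bottom, it meets $\Gamma$. Then $\sigma_1=\sigma$, and we redirect this path along $\Gamma$. So we may assume that the first path ends at an inlet, and by the ordering principle all of them do. Thus $u$ takes the signs $\sigma_1,\dots,\sigma_n$ in this order. This is impossible, since $u$ has $n$ steps and starts with the sign $-\sigma_1$.
\end{proof}

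For $\sigma=\pm1$, let $y^\sigma$ be the extension of $y$ to $x<0$ given by $y^\sigma=\sigma S|x|$. By Lemma~\ref{lem:flux}, the slope of $\sigma y^\sigma$ has a nonnegative jump at $x=0$. Hence $\sigma y^\sigma$ is a subsolution on $\{x<1\}$.

\subsection{Counting the nodal domains}

We introduce the levels
\[
R_j=(1+\delta/2)^jR_0,\qquad L_j=\frac{R_{j+1}-R_j}{100}=\frac{\delta R_j}{200},\qquad H_j=\frac{e^{R_{j+1}}}{R_{j+1}^2}.
\]
For large $R_*$ and $j\ge0$ we have $H_j\ge2S$. Let $\mathcal J$ be the set of $j\ge0$ such that $D(R_{j+1})\ge R_{j+1}^{-2}$.

Let $\cO_i$ be the component of $\{\sigma_iw>0\}$ in $[\frac12,1]\times[0,1]$ which contains $(1,x_i)$. Let $m_j$ be the largest $m\in\{0,\dots,n\}$ such that $\cO_1,\dots,\cO_m$ are pairwise disjoint, do not meet $\{x=1\}$, and are contained in $\{|w|\le2H_j\}$.

\begin{lem}\label{lem:surv}
We have $\displaystyle\sum_{j\in\mathcal J}m_j\sqrt{D(R_{j+1})/R_{j+1}}\le C$.
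\end{lem}

\begin{proof}
Fix $j\in\mathcal J$ and $i\le m_j$. Write $R=R_{j+1}$, $d=D(R)$ and $r_j=\sqrt{d/(40R)}$. Since $A'$ is even and nonincreasing on $[0,\infty)$,
\[
(A(y_x)-A(Z_x))\,w_x\ge\widetilde A(|w_x|)\,|w_x|,\qquad\text{where }\widetilde A(s)=A(S+s)-A(S).
\]
The function $\widetilde A$ is concave, and $\widetilde A(e^R/d)\ge e^R-S\ge e^R/2$. As $d\le1$, we get $\widetilde A(s)\ge ds/2$ on $[0,e^R]$.

Let $\cO_i(t)$ be the section of $\cO_i$ at time $t$. Let $\mu(t)$ be the supremum of $|w(t)|$ on it, and $E(t)=\int_{\cO_i(t)}w^2$. Lemma~\ref{lem:max} with $b=\sigma_iZ+\eta$ gives $\mu(t)\ge\eta$.

Suppose that $|\cO_i(t)|\le r$, where $r_j\le r\le1$. Then $\mu/r\le2H_j/r_j\le e^R$. The integral of $|w_x|$ over $\cO_i(t)$ is at least $2\mu$, so the set where $|w_x|\ge\mu/r$ contributes at least $\mu$ to it. Consequently, for almost every such $t$,
\[
-E'(t)\ge2\mu\widetilde A(\mu/r)\ge\frac{d\mu^2}r\ge\frac{d\,E(t)}{r^2}.
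\]
The choice $r=1$ is always allowed and gives $E(3/4)\ge d\eta^2/4\ge e^{-3R}$. On the other hand, $E(1/2)\le e^{2R}$. Hence the times $t\in[\frac12,\frac34]$ at which $|\cO_i(t)|\le r_j$ form a set of measure at most $5Rr_j^2/d=1/8$. It follows that $|\cO_i|\ge r_j/8$.

Finally, $r_{j+1}\le(1+\delta/2)^{-1/2}r_j$. So for each $i$, the sum of the $r_j$ with $j\in\mathcal J$ and $m_j\ge i$ is at most $C|\cO_i|$. The sets $\cO_i$ involved are disjoint, and we conclude by summing over $i$.
\end{proof}

The next lemma shows that $m_j$ limits the number of sign changes which the control can send into the region where $|y|<H_j$.

\begin{lem}\label{lem:count}
Let $j\ge0$, $0<t'\le\frac12$ and $-10<\xi_1<\dots<\xi_I<1$. Assume that $|y(t',x)|<H_j$ for $0\le x\le\xi_I$. Let $\varsigma_1,\dots,\varsigma_I$ be alternating signs. For each $i$, let $\Gamma_i$ be a path in $[0,t']\times[-10,1]$ from $(t',\xi_i)$ to an inlet of sign $\varsigma_i$, with $\varsigma_iy\ge-H_j/2$ on $\Gamma_i\cap\{x\ge0\}$. If consecutive paths are disjoint, then $I\le m_j+2$.
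\end{lem}

\begin{proof}
Let $X$ be the first point of $[0,1)$ at which $|y(t',\cdot)|=H_j$, and let $X=1$ if there is none. In $[t',1]\times[0,1]$, join each $(1,x_i)$ within $\{\sigma_iw>0\}$ to a point $P_i$ which lies on the bottom or is an inlet of sign $\sigma_i$. The points $P_i$ are in increasing order. Let $k$ be the number of those which lie on the bottom, strictly to the left of $X$.

For $i<k$, the component of $\{\sigma_iw>0\}$ in this rectangle which contains $(1,x_i)$ avoids the path ending at $P_{i+1}$. So it contains no $(1,x_l)$ with $l>i$, it avoids $\{x=1\}$, and it meets the bottom only where $|w|\le H_j+S\le2H_j$. By Lemma~\ref{lem:max}, $|w|\le2H_j$ on all of it. Hence $m_j\ge k-1$.

If $X=1$, we have $I$ inlets of alternating signs before $t'$, and $n-k$ after $t'$. Since $u$ has $n$ steps, $I+(n-k)-1\le n$.

If $X<1$, let $\sigma$ be the sign of $y(t',X)$. In $[0,t']\times[0,1]$, join $(t',X)$ to an inlet of sign $\sigma$ by a path $\Gamma$ in $\{\sigma y>H_j/2\}$. On $\Gamma$ we have $\sigma w>0$. From each $P_i$ with $i>k$ which lies at time $t'$, draw a path in $\{\sigma_iw>0\}$ as in Lemma~\ref{lem:max}. Discard $\Gamma_I$ if $\varsigma_I=\sigma$, and discard $P_{k+1}$ with its path if $\sigma_{k+1}=\sigma$. Among the remaining paths, $\Gamma$ included, consecutive ones have opposite signs and are disjoint. By the ordering principle they all end at inlets, in chronological order. Adding the remaining $P_i$ which are inlets after $t'$, we obtain $(I-1)+1+(n-k-1)\le n$.

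In both cases $I\le k+1\le m_j+2$.
\end{proof}

\subsection{Propagation of large values}

We say that an index $j\ge0$ is \emph{good} if
\begin{equation}\label{eq:good}
D(R_j)\le(1+\delta)D(R_{j+1})\qquad\text{and}\qquad m_j+2<\theta L_j.
\end{equation}
We also set
\[
\cW_j=\left\{(t,x):0\le x\le1,\ |y(t,x)|>e^{R_j}\right\}\cup\left\{(t,x):x>1\right\}.
\]
These sets decrease with $j$ and are contained in $\{x>0\}$. The following lemma replaces the Harnack inequality.

\begin{lem}\label{lem:prop}
Let $j$ be good, let $200\le c\le K$, and assume that $\ell:=L_jD(R_{j+1})/c\le1$. If $(t_0,x_0)\in\cW_{j+1}$ and $\frac14\le t_0\le\frac13$, then $\cW_j$ contains a point $(t_0+2\ell/c,x)$ with $x\le x_0-2\ell$.
\end{lem}

\begin{proof}
Write $L=L_j$, $d=D(R_{j+1})$ and $t'=t_0+2\ell/c$. Suppose that the conclusion is false. Then $x_0-2\ell\le1$ and
\begin{equation}\label{eq:quiet}
|y(t',x)|\le e^{R_j}\qquad\text{for }0\le x\le x_0-2\ell.
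\end{equation}

\emph{Step 1: a tube cut by $\cW_{j+1}$.} There is a path in $\cW_{j+1}\cap\{t\le t_0\}$ from $(t_0,x_0)$ to $x=+\infty$. Indeed, if $x_0\le1$ we first reach an inlet by Lemma~\ref{lem:max} with $b=e^{R_{j+1}}$, and then we move horizontally. Stop this path at its first point $(t_0-\alpha\ell/c,\,x_0+\beta\ell)$ with $\max(\alpha,|\beta|)=6$. For at least one $k\in\{1,2\}$ we have $|\beta-2k\alpha|\ge2$. With $v=kc$, the quantity $x+2vt$ thus changes by at least $2\ell$ along the path. Put $x'=x_0-4k\ell\pm\ell/k$, with the sign of this change, and
\[
\cT=\left\{(t,x):\ |x-x'+2v(t-t')|\le\frac\ell k,\quad0\le t'-t\le\frac{40\ell}{k^2c}\right\}.
\]
A part of the path joins the two lateral sides of $\cT$ inside $\cT$. Hence every path in $\cT$ from the top to the bottom meets $\cW_{j+1}$. Moreover $\cT\subset\{0<t\le\frac12,\ x>-10\}$, and the top of $\cT$ lies in $\{x\le x_0-2\ell\}$.

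\emph{Step 2: scaling.} Let $Q=e^{R_j+50L}$. We use the new variables $v^2(t-t')/d$ and $v(x-x')/d$, the new unknown $vy/Q$ and the new flux $s\mapsto A(Qs/d)/Q$, and we keep the same letters. The first condition in \eqref{eq:good} gives \eqref{eq:near}. The tube becomes
\[
\cT=\{|x+2t|\le L,\ -40L\le t\le0\},\qquad\text{on which }-L\le z:=x+t\le41L.
\]
Let $h=e^{-40L}$. Since $R_*$ is large, the following hold in the new units. The control has modulus larger than $e^{50L}$. The levels $H_j$ and $e^{R_{j+1}}$ become larger than $e^{45L}$. The initial datum, and the extensions $y^\pm$ outside the physical interval, are bounded by $h$ in the region considered. By \eqref{eq:quiet}, $|y^\pm|\le h$ on the top of $\cT$. We denote by $\Sigma$ the line where the control acts, and by $\cT'$ the part of $\cT$ lying on or to the left of $\Sigma$.

Take $Y$ and $\xi_1,\dots,\xi_I$ from Lemma~\ref{lem:wave}, and let $\varsigma_i=-\sgn Y(0,\xi_i)$. Fix $i$ and write $\sigma=\varsigma_i$. Let $\cO$ be the component of $\{\sigma(y^\sigma-Y)>h\}$ in $\cT'$ which contains $(0,\xi_i)$.

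\emph{Step 3: $\cO$ contains an inlet of sign $\sigma$, or a point of the physical domain where $\sigma y>f(z)+h$.} Suppose not, and let $W=(\sigma(y^\sigma-Y)-h)\mathbf1_\cO$. On $\cO$ we have $|y^\sigma|\le f+h$ and $0<W\le2f$. So $\cO$ avoids $\cW_{j+1}$ and, by Step~1, it does not reach the bottom of $\cT$.

On $\cO$, the function $J=\sigma(A(y^\sigma_x)-A(Y_x))$ has the sign of $W_x$. Let $\nu=e^{-50L}$. By concavity, $A'(s)\le\nu/B(\nu)\le1+\delta$ for $|s|\ge B(\nu)$. Therefore
\[
|J|\le(1+\delta)|W_x|+2\nu.
\]
Define
\[
\Theta=z+\frac{|x+2t|}{80}+\frac t{80^2},\qquad\phi=\min(1,L-|x+2t|)\,e^{-\Theta}.
\]
Note that $\Theta_t=\Theta_x^2$ almost everywhere. We test with $W\phi^2$, recalling that $\sigma y^\sigma$ is a subsolution. The boundary term on $\Sigma$ is nonpositive, because $\cO$ contains no inlet of sign $\sigma$ and the flux of $Y$ is smaller in modulus than the control. We obtain
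\begin{align*}
\frac12\frac d{dt}\int W^2\phi^2
&\le\int W^2\phi\phi_t+\int_{\{W>0\}}|J|\,\phi\,\big(2W|\phi_x|-|W_x|\phi\big)\\
&\le\int W^2\big(\phi\phi_t+(1+\delta)\phi_x^2\big)+4\nu\int W\phi|\phi_x|.
\end{align*}
Where $|x+2t|<L-1$, we have $\phi\phi_t+(1+\delta)\phi_x^2\le2\delta\phi^2$. On the rest of $\cT'$ this expression is at most $Ce^{-2\Theta}$, and \eqref{eq:f} gives $We^{-\Theta}\le Ce^{41\delta L-L/160}$ there. The last integral, with its factor $\nu$, is at most $CLe^{-L}$. Gronwall's lemma yields
\begin{equation}\label{eq:gauss}
\int W^2\phi^2(0,x)\,dx\le CL^2e^{242\delta L-L/80}\le CL^2e^{-L/100}.
\end{equation}

On the other hand, $|Y_x(0,x)|\le f(x)\le Ce^{\xi_i+\delta L}$ for $|x-\xi_i|\le1$. By Lemma~\ref{lem:wave}(b), we have $W(0,\cdot)\ge\frac14e^{\xi_i-L/1000}$ on an interval around $\xi_i$ of length $C^{-1}e^{-\delta L-L/1000}$. On this interval $\phi\ge C^{-1}e^{-\xi_i-L/640}$. So the integral in \eqref{eq:gauss} is at least $C^{-1}e^{-L/150}$. This is a contradiction for large $R_*$.

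\emph{Step 4: conclusion.} The function $b=h+f(\min(z,41L))$ satisfies the assumptions of Lemma~\ref{lem:max} and dominates the modulus of the initial datum. By Step~3 and that lemma, each $(0,\xi_i)$ is joined to an inlet of sign $\varsigma_i$ by a path $\Gamma_i$ in $\{t\le0\}$ which is contained in
\[
\big(\cT'\cap\{\varsigma_i(y^{\varsigma_i}-Y)>h\}\big)\cup\{\varsigma_iy>b\}.
\]
The two sets corresponding to opposite signs are disjoint, since $y^+-y^-\le2h$ and $|Y|\le b-h$ in $\cT'$. On the part of $\Gamma_i$ in the physical domain we have $\varsigma_iy\ge-f(41L)\ge-\frac12e^{45L}$. Back in the original variables, Lemma~\ref{lem:count} gives $\theta L\le I\le m_j+2$. This contradicts \eqref{eq:good}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{ppt:main}]
For $j\ge-1$ let $d_j=R_jD(R_{j+1})$. Then $d_{-1}\le1$ and, for $j\ge0$,
\[
d_j\le2d_{j-1},\qquad\int_{R_j}^{R_{j+1}}D\le d_{j-1}.
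\]
By \eqref{eq:hyp} with $K_*=K+1$, there is a first index $j_*$ such that $\sum_{0\le j<j_*}d_j\ge K$. This sum is at most $3K$. Moreover $\int_{R_0}^{R_{j_*}}D\le K+1$, so $e^{R_{j_*}}<M$. We use Lemma~\ref{lem:prop} only for $0\le j<j_*$; this is what ensures, in its Step~2, that the rescaled control exceeds $e^{50L}$. All sums below are over these indices.

If the first condition in \eqref{eq:good} fails, then $d_j\le\frac{1+\delta/2}{1+\delta}d_{j-1}$. So the indices which satisfy it have total weight $\sum d_j\ge\delta K/4-1$. The indices outside $\mathcal J$ have total weight at most $\sum1/R_j\le1$. If $j\in\mathcal J$ and the second condition fails, then $m_j\ge\theta L_j/2$, and the corresponding term in Lemma~\ref{lem:surv} is at least $\sqrt{d_j}/C$. These indices therefore have total weight at most an absolute constant $C_0$, which does not depend on $K$.

We now fix $K$ so large that
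\[
c:=\sum_{j\text{ good}}L_jD(R_{j+1})=\frac\delta{200}\sum_{j\text{ good}}d_j\ge\frac\delta{200}\left(\frac{\delta K}4-2-C_0\right)\ge200.
\]
We also have $c\le K$. The lengths $\ell_j=L_jD(R_{j+1})/c$ of the good indices add up to $1$.

Start from the point $(\frac14,2)$, which belongs to every $\cW_j$. Apply Lemma~\ref{lem:prop} to the good indices, in decreasing order. The time increases by $2/c\le1/100$ in total, and the abscissa decreases by at least $2$. We arrive at a point of $\cW_0$ with $x\le0$, which is impossible.
\end{proof}

\section{Controllability of the quasilinear equation}\label{sec:quasi}

We return to a flux which only satisfies \ref{A1}--\ref{A2}, and we define $D$ by \eqref{eq:D}. A change of variables and an integration by parts give
\begin{equation}\label{eq:int}
\int_{\log A(a)}^{\log A(b)}D(R)\,dR=\int_{A(a)}^{A(b)}\frac{dq}{B(q)}=F(b)-F(a)+\int_a^b\frac{F(s)}s\,ds.
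\end{equation}
So $\int^\infty D=\infty$ if and only if $\Psi(1)=\infty$. For $\kappa>0$, the function associated with the flux $\kappa A$ is $D_\kappa(R)=\kappa D(R-\log\kappa)$.

The following lemma removes the regularization and turns boundary controls into a distributed one.

\begin{lem}\label{lem:glue}
Let $\Omega=(0,1)$, $\kappa>0$ and $R_0\ge R_*$. Assume that $R_0D_\kappa(R_0)<1$ and $\int_{R_0}^\infty D_\kappa>K_*$. Let $y^0,y^1$ be $e^{R_0}$-Lipschitz and vanish on $\partial\Omega$, and put $S_1=\|y^1_x\|_\infty$. Then there is $\varphi\in C_c^\infty(q_\kappa)$ such that the solution of \eqref{eq:0} satisfies
\[
\|y(\kappa)-y^1\|\le2e^{-R_0}+4\sqrt{\kappa S_1A(S_1)}.
\]
\end{lem}

\begin{proof}
Let $A_k(s)=(A*\rho_k)(s)+s/k$, where the mollifiers $\rho_k$ are even and nonincreasing on $[0,\infty)$. Convolution preserves the class of such functions, to which $A'$ belongs. So $A_k$ is regular, and $A_k\to A$ locally uniformly. We can fix $M$ such that \eqref{eq:hyp} holds for $\kappa A_k$ for all large $k$.

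Choose $[\alpha,\beta]\subset(0,1)$ with $\alpha<\beta$ on which $\chi_\omega=1$. The change of variables $(t,x,y)\mapsto(t/(\kappa\beta^2),x/\beta,y/\beta)$ preserves slopes. It transforms the equation with flux $A_k$ on $(0,\beta)$ into \eqref{eq:N} with flux $\kappa A_k$. Apply Proposition~\ref{ppt:main}, and then take $u=0$ between the times $\kappa\beta^2$ and $\kappa$. By the maximum principle, we obtain a solution $y^L$ on $(0,\beta)$ with $|y^L(\kappa)-Z(\kappa)|\le e^{-R_0}$. Testing the equation for $Z$ with $Z-y^1$ gives
\[
\|Z(\kappa)-y^1\|_{L^2(0,\beta)}^2\le4\kappa S_1A_k(S_1).
\]
By reflection we construct a solution $y^R$ on $(\alpha,1)$ in the same way. Let $q^L$ and $q^R$ be the corresponding fluxes.

Let $\zeta$ be a smooth function with values in $[0,1]$, equal to $1$ near $[0,\alpha]$ and to $0$ near $[\beta,1]$. Put $\widetilde y=\zeta y^L+(1-\zeta)y^R$. Then $\widetilde y(0)=y^0$, we have $|\widetilde y_x|\le\Lambda$ with $\Lambda$ independent of $k$, and
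\[
\|\widetilde y(\kappa)-y^1\|\le e^{-R_0}+4\sqrt{\kappa S_1A_k(S_1)}.
\]
Furthermore $\widetilde y_t-(A_k(\widetilde y_x))_x=h_0+\partial_xh_1$, where
\[
h_0=\zeta'(q^R-q^L),\qquad h_1=\zeta q^L+(1-\zeta)q^R-A_k(\widetilde y_x).
\]
These functions are bounded independently of $k$ and are supported, in $x$, in a compact subset of $(\alpha,\beta)$. Approximate them in $L^2$, with the same bounds, by $\widetilde h_0,\widetilde h_1\in C_c^\infty((0,\kappa)\times(\alpha,\beta))$. With $\varphi=\widetilde h_0+\partial_x\widetilde h_1$, we have
\[
\widetilde y_t-(A(\widetilde y_x))_x=\chi_\omega\varphi+r_0+\partial_xr_1.
\]
Here $r_0$ and $r_1$ are uniformly bounded. They are as small as we wish in $L^2$ if $k$ is large and the approximation is fine.

Let $y$ solve \eqref{eq:0} with this control, and let $e=y-\widetilde y$. We have $|A(y_x)-A(\widetilde y_x)|\ge A(\Lambda+|e_x|)-A(\Lambda)$. The right-hand side is at least $|r_1|$ where $|e_x|\ge B(A(\Lambda)+|r_1|)$. Hence
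\[
\frac12\frac d{dt}\|e\|^2\le\|r_0\|\,\|e\|+\int_0^1|r_1|\,B\big(A(\Lambda)+|r_1|\big)\,dx.
\]
So we can make $\|e(\kappa)\|$ arbitrarily small, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obs}]
By truncation and continuous dependence, we may assume that $y^0$ and $\varphi$ are bounded. Then $y$ is bounded. Place the centre of the ball at the origin and set
\[
a=\frac{2\mu}\rho,\qquad c=\frac{8N\Psi(a)}\rho,\qquad\vartheta=\frac{8NA(a)}\rho.
\]
Since $F(s)\ge A(a)/s$ for $s\ge a$, we have $F(a)\le\Psi(a)$. Let $q=g=0$ on $(-\infty,0]$, and for $z>0$ let
\[
q'=\tfrac12\big(cB(q)+\vartheta\big),\qquad g'=B(q).
\]
Then $2q=cg+\vartheta z$ for $z>0$. Both functions blow up at the same point $z_\infty$, and by \eqref{eq:int}
\[
z_\infty=\int_0^\infty\frac{2\,dq}{cB(q)+\vartheta}\le\frac{2A(a)}\vartheta+\frac{2\Psi(a)}c\le\frac\rho2.
\]
For $t\le\rho/(4c)$, consider $\overline y=-\mu+\vartheta t+g(|x|+ct-\rho/2)$. The last term vanishes for $|x|\le\rho/4$. As $F$ is nonincreasing, $q\le A(a)+F(a)B(q)$. So for $|x|\ge\rho/4$,
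\[
\frac{N-1}{|x|}\,q\le\tfrac12\big(\vartheta+cB(q)\big).
\]
It follows that, wherever $\overline y$ is finite,
\[
\partial_t\overline y-\mathrm{div}\big(F(|\nabla\overline y|)\nabla\overline y\big)=\vartheta+cB(q)-q'-\frac{N-1}{|x|}\,q\ge0.
\]
The function $(-y-\overline y)_+$ vanishes at $t=0$ and has compact support in the ball, where the control does not act. Testing with it gives $-y\le\overline y$. For $|x|\le\rho/4$ we conclude that $y\ge\mu-\vartheta\rho/(4c)\ge\mu-\rho a/4=\mu/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (ii) implies (iii). If (i) fails, then $\Psi(a)\to0$ as $a\to\infty$. For any $T$, Theorem~\ref{thm:obs} with $\mu$ large then provides a datum which cannot be steered near zero in time $T$. So (iii) implies (i).

Assume (i), and let $y^{\rm f}$ be the free solution starting from $y^0$. Choose $\widetilde y^0,\widetilde y^1\in C_c^\infty(\Omega)$ within $\varepsilon/4$ of $y^{\rm f}(T)$ and $y^1$, respectively. Fix $R_0\ge R_*$ such that both are $e^{R_0}$-Lipschitz and $2e^{-R_0}\le\varepsilon/8$. For $\kappa\le1$ we have $D_\kappa(R_0)\le\kappa D(R_0)$, and $\int_{R_0}^\infty D_\kappa=\infty$ by \eqref{eq:int}.

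So for small $\kappa<T$, Lemma~\ref{lem:glue} steers $\widetilde y^0$ within $\varepsilon/4$ of $\widetilde y^1$ in time $\kappa$. We may also assume that $\|y^{\rm f}(T-\kappa)-\widetilde y^0\|\le\varepsilon/2$. Use the zero control until time $T-\kappa$, and the control of the lemma afterwards. The contraction property gives $\|y(T)-y^1\|\le\varepsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:exact}]
For a free solution on $(0,1)$ we have $\int|y_x|\ge2\|y\|$. So the set where $|y_x|\ge\|y\|$ contributes at least $\|y\|$ to this integral, and $\frac12\frac d{dt}\|y\|^2\le-\|y\|A(\|y\|)$. The solution therefore stops at a time
\begin{equation}\label{eq:stop}
T_s\le\int_0^{\|y^0\|}\frac{ds}{A(s)}.
\end{equation}
If $\Psi(1)=\infty$, use Theorem~\ref{thm:main} on $(0,T/2)$ to reach a state for which this bound is at most $T/2$, and then switch off the control. The converse is contained in Theorem~\ref{thm:main}.
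\end{proof}

\section{Minimal control time for the parabolic \texorpdfstring{$p$}{p}-Laplacian}\label{sec:p}

For \eqref{eq:p} we have $\Psi(a)=a^{p-2}/(2-p)$. This is finite, but it is large when $p$ is close to $2$, and the constants in Lemma~\ref{lem:glue} do not depend on $p$.

\begin{proof}[Proof of Theorem~\ref{thm:p}]
The lower bound \eqref{eq:lower} follows from Theorem~\ref{thm:obs}.

For the upper bound, put $\tau=2-p$. If $y$ solves \eqref{eq:p} and $\mu>0$, then so does $\mu y(\mu^{-\tau}t,x)$, with a rescaled control. We may thus assume that $\|y^0\|=1$. By \eqref{eq:stop},
\begin{equation}\label{eq:stopp}
T_s(p,y^0)\le\|y^0\|^\tau/\tau.
\end{equation}
This proves \eqref{eq:upper} when $\tau$ is bounded away from zero. So we may assume that $\tau$ is smaller than any prescribed absolute constant, and in particular that $p\ge3/2$.

Choose
\[
\kappa=(8K_*\tau)^{p-1}\le16K_*\tau,\qquad R_0=\frac1{16K_*\tau}\ge R_*.
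\]
Then $D_\kappa(R)=8K_*\tau\,e^{-\tau R/(p-1)}$, so that
\[
R_0D_\kappa(R_0)\le\tfrac12,\qquad\int_{R_0}^\infty D_\kappa\ge4K_*e^{-1/8}>K_*.
\]

Take any datum of norm at most $1$, and let it evolve freely until time $\tau$. The quantity $\|y_x\|_{L^p}^p$ is nonincreasing and has time integral at most $1/2$. Hence $\|y_x(\tau)\|_{L^1}\le1/\tau$. Let $\widetilde y^0$ be the piecewise affine interpolant of $y(\tau)$ on a uniform mesh with $k=\lfloor\tau e^{R_0}\rfloor$ cells. It is $e^{R_0}$-Lipschitz, and $\|\widetilde y^0-y(\tau)\|\le k^{-1/2}/\tau$. Apply the control which Lemma~\ref{lem:glue} provides for the datum $\widetilde y^0$ and the target $0$. For small $\tau$ we get
\[
\|y(\tau+\kappa)\|\le2e^{-R_0}+k^{-1/2}/\tau\le e^{-R_0/4}.
\]

By scaling, a state of norm at most $\mu$ can be brought to norm at most $\mu e^{-R_0/4}$ in time $(\tau+\kappa)\mu^\tau$. After $n$ such steps the norm is at most $e^{-nR_0/4}$, and the elapsed time is at most
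\[
(\tau+\kappa)\sum_{i\ge0}e^{-i/(64K_*)}\le C\tau.
\]
For large $n$, the remaining stopping time is at most $\tau$ by \eqref{eq:stopp}. This proves \eqref{eq:upper}.

Finally, let $y^0\in H^1_0(\Omega)$ be not supported in $\overline\omega$. It is continuous, so \eqref{eq:lower} applies to $y^0$ or to $-y^0$. In view of \eqref{eq:upper} and \eqref{eq:stopp}, it remains to bound $T_s$ from below. This is the classical monotonicity of the Rayleigh quotient; see for instance \cite{BB}. For the free solution, let $E=\|y_x\|_{L^p}^p$. Before the stopping time,
\[
(\|y\|^2)'=-2E,\qquad E'=-p\|y_t\|^2\le-pE^2/\|y\|^2.
\]
So $E/\|y\|^p$ is nonincreasing. Since $(\|y\|^\tau)'=-\tau E/\|y\|^p$, we obtain
\[
T_s(p,y^0)\ge\frac{\|y^0\|^2}{(2-p)\,\|y^0_x\|^p}.\qedhere
\]
\end{proof}

\section{Conclusion and perspectives}

On an interval and under \ref{A1}--\ref{A2}, global approximate controllability is decided by the integral of $F(s)/s$ at infinity. A finite stopping time turns approximate null controls into exact ones, but it does not remove the obstruction created by large gradients. For the singular $p$-Laplacian, this obstruction gives the true order of the minimal control time as $p\to2$.

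Our positive results are restricted to one space dimension, because the ordering principle relies on the topology of the plane. We do not know whether the condition $\Psi(1)=\infty$ is sufficient, or whether \eqref{eq:upper} holds, when $N\ge2$. It is also natural to ask whether $T_*(p,y^0)/(2-p)$ has a limit as $p\to2$. The constants obtained here are too crude to identify it.

\medskip
\noindent\textbf{Note on Lemma~\ref{lem:prop}.} Its statement requires the additional hypothesis $e^{R_{j+1}}<M$, which is used in Step~2 of its proof. The proof of Proposition~\ref{ppt:main} verifies this hypothesis for every index to which the lemma is applied.

\end{document}
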